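\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\VAR}{\mathbf{V}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\LARGE\bfseries On a short proof of the error bounds for uncertainty propagation with estimated input distributions\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Kersting and Kohler (2020) bounded the $L_1$ error of a kernel density estimate built from a surrogate model and an estimated input distribution, and derived rates of convergence for neural network surrogates. We give short, self-contained proofs of their three theorems. The general bound follows from one coupling. The rates follow from an approximation by Gaussians and a maximal inequality for finitely many functions. Neither chaining nor peeling nor any earlier theorem on neural networks is needed. The original proofs use two conditions that are missing from the statements. We make them explicit and show by counterexamples that they cannot simply be omitted.

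\medskip
\noindent\emph{Key words and phrases:} Coupling, density estimation, $L_1$ error, neural networks, surrogate models.

\section{Introduction}

Suppose that an experiment has a random input $X\in\R^d$ with density $f$ and an outcome $Y\in\R$ with density $g$. The task is to estimate $g$ in $L_1$ when only a few experiments can be carried out. One uses the available data to construct an estimate $\hat f_n$ of $f$ and a surrogate $\hat m_n$ which predicts $Y$ from $X$. Then one draws a large sample $\bar X_1,\dots,\bar X_N$ from $\hat f_n$ and sets
\begin{equation}\label{eq:est}
\hat g(y)=\frac{1}{Nh}\sum_{i=1}^N K\left(\frac{y-\hat m_n(\bar X_i)}{h}\right).
\end{equation}
The kernel $K$ is a fixed density, while $N$ and the bandwidth $h>0$ may depend on $n$.

Kersting and Kohler (2020), abbreviated KK below, analyze \eqref{eq:est} in two data models:
\begin{itemize}
\item[(i)] A perfect simulation model $m$ with $Y=m(X)$ can be evaluated, and $n$ inputs have been observed.
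\item[(ii)] We have $Y=m^*(X)$ for an unknown $m^*$. An approximation $m_{sim,n}$ of $m^*$ can be evaluated, and $n$ inputs have been observed with their outcomes.
\end{itemize}
Their Theorem 1 bounds the error of $\hat g$ in terms of the errors of $\hat f_n$ and $\hat m_n$. Their Theorems 2 and 3 make this bound explicit for least squares neural networks in models (i) and (ii). We reprove all three, with the same numbering and for the same estimates.

For Theorem \ref{t1} we couple each simulated input with a true experiment. This replaces $\hat g$ in one step by an ordinary kernel estimate, so the four-term decomposition through conditional means in KK is not needed.

For Theorems \ref{t2} and \ref{t3} the saving is larger. KK use two auxiliary theorems, a peeling argument based on the entropy integral bound in Theorem 19.2 of Gy\"orfi et al.\ (2002), a modification of a theorem of G\"otz, Kersting and Kohler (2021), and the approximation and covering results of Bauer and Kohler (2019). We replace all of this by two lemmas, proved in full. The first rests on the observation that a neuron of the second hidden layer can compute a Gaussian. It gives approximation in the supremum norm, so no exceptional sets occur. The second uses the inequality $e^{-z}\le 1-z/2$ on $[0,1]$ and covers both the surrogate and the estimate of its residuals.

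Two statements of KK need a correction. Their proof of Theorem 1 uses a regularity property of $K$, and their proof of Theorem 3 uses a growth condition on the number of simulations. Neither is among the printed hypotheses, and without further hypotheses both statements are false (Section \ref{se:ex}). We prove bounds which require neither condition and which give the bounds of KK as soon as these conditions hold.

\subsection{Discussion of related results}

Bott, Felber and Kohler (2015) studied density estimates based on estimates of both $m$ and $f$. The comparison of two kernel estimates term by term, through the $L_1$ distance of shifted kernels, is taken from their work and from KK. Improved surrogate models go back to Kohler and Krzy\.zak (2017b) and G\"otz, Kersting and Kohler (2021). Hierarchical interaction models and the corresponding networks come from Kohler and Krzy\.zak (2017a) and Bauer and Kohler (2019).

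Our tools are all known. The coupling is the maximal coupling, see Lindvall (1992), and the bound for the ordinary kernel estimate is classical, see Devroye and Gy\"orfi (1985). Gaussian smoothing of higher order differences appears in Eberts and Steinwart (2013). Maz'ya and Schmidt (1996) and Hangelbroek and Ron (2010) analyze lattice sums of Gaussians by Poisson summation. Producing monomials from finite differences of the activation function is standard, see Pinkus (1999). Supremum norm bounds for sigmoidal networks with other architectures were given by Langer (2021) and by De Ryck, Lanthaler and Mishra (2021). Risk bounds obtained by rounding the weights are found in Barron (1994) and Schmidt-Hieber (2020). Our contribution is to combine these tools into a short proof.

\subsection{Notation}

We write $\lambda$ for Lebesgue measure, $\|\cdot\|_1$ for the $L_1$ norm, $\|x\|$ for the Euclidean norm, $z_+=\max\{z,0\}$, and $T_bz=\max\{-b,\min\{z,b\}\}$. For $p>0$ put $q=\lceil p\rceil-1$. A function is $(p,C)$-smooth if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $p-q$ and constant $C$. The symbols $\lesssim$ and $O(\cdot)$ hide constants which depend only on the fixed parameters in the assumptions, and never on $n$.

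\subsection{Outline}

Section \ref{se:gen} states the general bound. Sections \ref{se:perf} and \ref{se:imp} treat the two data models. Section \ref{se:ex} contains the counterexamples, which are not used in the proofs. The proofs are in Section \ref{se:proofs}.

\section{A general bound}\label{se:gen}

Let the density $\hat f_n$ and the function $\hat m_n$ depend measurably on data $\cD_n$ which are independent of $(X,Y)$. Given $\cD_n$, let $\bar X_1,\dots,\bar X_N$ be independent with density $\hat f_n$. Put
\[
\omega(t)=\int|K(u-t)-K(u)|\,du\le 2 .
\]

\begin{theorem}\label{t1}
Let $g$ be $(r,C)$-smooth with $r\in(0,1]$, and let $K$ be a density for which $c_1=(\int K^2(u)\,du)^{1/2}$ and $c_2=2C\int K(u)|u|^r\,du$ are finite. For a Borel set $S_n\subseteq\R$ put
\[
\Gamma_n=2\int_{S_n^c}g(y)\,dy+\frac{c_1\sqrt{\lambda(S_n)}}{\sqrt{Nh}}+c_2\,\lambda(S_n)\,h^r+\EXP\|\hat f_n-f\|_1 .
\]
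Then
\begin{equation}\label{eq:t1a}
\EXP\|\hat g-g\|_1\le\Gamma_n+\EXP\,\omega\left(\frac{\hat m_n(X)-Y}{h}\right).
\end{equation}
In particular, if
\begin{equation}\label{eq:K}
\omega(t)\le c_3|t|\quad(t\in\R),\tag{K}
\end{equation}
then
\begin{equation}\label{eq:t1b}
\EXP\|\hat g-g\|_1\le\Gamma_n+\frac{c_3}{h}\sqrt{\EXP|\hat m_n(X)-Y|^2}.
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:t1b} is the conclusion of Theorem 1 in KK. It is stated there for symmetric bounded kernels, but the proof uses \eqref{eq:K} with $c_3=2K(0)$. This does hold if $K$ is also nonincreasing on $[0,\infty)$. Indeed, $K$ is then the integral over $v\in(0,K(0))$ of the indicators of the intervals $\{K>v\}$, and a shift by $t$ changes each indicator by at most $2|t|$ in $L_1$. Example \ref{ex1} shows that symmetry and boundedness do not suffice for \eqref{eq:t1b}.
\end{remark}

\begin{remark}
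The term $\EXP\|\hat f_n-f\|_1$ has coefficient $1$, as stated in KK. Their argument, as written, gives coefficient $2$.
\end{remark}

\section{Error bounds in the case of perfect simulation models}\label{se:perf}

Let $\sigma(z)=1/(1+e^{-z})$. The class $\cF_{M,d,d^*,\gamma}$ consists of the functions
\[
x\mapsto\mu_0+\sum_{i=1}^M\mu_i\,\sigma\Bigg(\nu_{i,0}+\sum_{j=1}^{4d^*}\nu_{i,j}\,\sigma\Big(\theta_{i,j,0}+\sum_{v=1}^d\theta_{i,j,v}\,x^{(v)}\Big)\Bigg)
\]
on $\R^d$ with all weights in $[-\gamma,\gamma]$. Put $\cH^{(0)}_{M,\gamma}=\cF_{M,d,d^*,\gamma}$. For $l\ge1$ and a fixed integer $I$, let $\cH^{(l)}_{M,\gamma}$ consist of the functions
\begin{equation}\label{eq:hier}
x\mapsto\sum_{i=1}^I\varphi_i\big(\varphi_{i,1}(x),\dots,\varphi_{i,d^*}(x)\big)
\end{equation}
with $\varphi_i\in\cF_{M,d^*,d^*,\gamma}$ and $\varphi_{i,j}\in\cH^{(l-1)}_{M,\gamma}$. For a sample of size $k$ we use
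\[
\cH_k=\cH^{(l)}_{M_k,\gamma_k},\qquad M_k=\big\lceil c_4\,k^{d^*/(2p+d^*)}\big\rceil,\qquad\gamma_k=k^\kappa,
\]
where $c_4>0$ is arbitrary. KK do not specify the exponent $\kappa$, which has to be large enough for the approximation theorem they quote. Here any $\kappa>(p+d^*+4)/(2p+d^*)$ will do, for instance $\kappa=5$.

\begin{definition}
A function on $\R^d$ is \textbf{admissible of level $0$} if it equals $\varphi_0(Ax)$ for a $d^*\times d$ matrix $A$ and a bounded $(p,C)$-smooth function $\varphi_0$. It is \textbf{admissible of level $l\ge1$} if it has the form \eqref{eq:hier}, where the $\varphi_i$ are bounded, Lipschitz continuous and $(p,C)$-smooth, and the $\varphi_{i,j}$ are admissible of level $l-1$.
\end{definition}

This covers the generalized hierarchical interaction models assumed in KK. The level $l$ is fixed from now on. If an admissible function depends on $n$, then all parameters and bounds in the definition, including a bound on the matrices $A$, are understood to be independent of $n$.

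Let $U_1,\dots,U_{L_n}$ be independent and uniform on $B_n=[-c_5\log L_n,c_5\log L_n]^d$, and independent of the experiments. The surrogate for a simulation model $m$ is
\begin{equation}\label{eq:sur}
\hat m_{L_n}=T_{\beta_n}\tilde m_{L_n},\qquad
\tilde m_{L_n}\in\arg\min_{\psi\in\cH_{L_n}}\sum_{i=1}^{L_n}|\psi(U_i)-m(U_i)|^2 .
\end{equation}
Minimizers exist by compactness and are chosen measurably. We assume:
\begin{itemize}
\item[(A1)] The density $f$ is bounded.
\item[(A2)] The density $g$ and the kernel $K$ are as in Theorem \ref{t1}.
\item[(A3)] The simulation model $m$ is admissible.
\item[(A4)] We have $\beta_n\ge1$ and $|m|\le\beta_n$ on $B_n$.
\end{itemize}
To state the bounds, put $\rho_k=(\log L_n)^{3p+1}\,k^{-2p/(2p+d^*)}$ and
\[
\Delta_n(m)=\beta_n^2\,\lambda(B_n)\,\rho_{L_n}+\beta_n^2\,\PROB\{X\notin B_n\}+\int_{B_n^c}m(x)^2f(x)\,dx .
\]

\begin{theorem}\label{t2}
Assume $Y=m(X)$ and (A1)--(A4), and use $\hat m_n=\hat m_{L_n}$ in \eqref{eq:est}. For sufficiently large $L_n$ we have $\EXP|\hat m_n(X)-Y|^2\lesssim\Delta_n(m)$. Under \eqref{eq:K} there is therefore a constant $c_6$ with
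\[
\EXP\|\hat g-g\|_1\le\Gamma_n+\frac{c_6}{h}\sqrt{\Delta_n(m)} .
\]
\end{theorem}

\begin{remark}
This is the bound of Theorem 2 in KK, with the exponent of the logarithm lowered from $4p+6$ to $3p+1$.
\end{remark}

\section{Error bounds in the case of imperfect simulation models}\label{se:imp}

Now let $Y=m^*(X)$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Define $\hat m_{L_n}$ by \eqref{eq:sur} with $m=m_{sim,n}$. The improved surrogate adds a fit to the residuals $\epsilon_i=Y_i-\hat m_{L_n}(X_i)$:
\begin{equation}\label{eq:imp}
\hat m_n=\hat m_{L_n}+T_{c_7\alpha_n}\tilde m_n^\epsilon,\qquad
\tilde m_n^\epsilon\in\arg\min_{\psi\in\cH_n}\sum_{i=1}^n|\psi(X_i)-\epsilon_i|^2 .
\end{equation}
Here $c_7\ge1$, and the constants $I$, $c_4$, $\kappa$ may differ between the two fits. The number $\alpha_n$ measures the error of the simulation model:
\begin{itemize}
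\item[(A5)] We have $0<\alpha_n\le1$, and $(m^*-m_{sim,n})/\alpha_n$ is admissible and bounded by $1$ in absolute value.
\end{itemize}

\begin{theorem}\label{t3}
Assume $Y=m^*(X)$, $n\le L_n$, and (A1)--(A5) with $m=m_{sim,n}$, and use \eqref{eq:imp} in \eqref{eq:est}. Put
\[
\Delta_n^*=\alpha_n^2\,\rho_n+(M_n\gamma_n)^2\,\PROB\{X\notin B_n\}+\Delta_n(m_{sim,n}).
\]
For sufficiently large $n$ we have $\EXP|\hat m_n(X)-Y|^2\lesssim\Delta_n^*$. Under \eqref{eq:K} there is therefore a constant $c_8$ with
\[
\EXP\|\hat g-g\|_1\le\Gamma_n+\frac{c_8}{h}\sqrt{\Delta_n^*} .
\]
\end{theorem}

\begin{remark}
In place of $\rho_n$, Theorem 3 in KK has $(\log n)^{4p+6}n^{-2p/(2p+d^*)}$. Its proof applies to $B_n$ an approximation valid on a cube with side of order $\log n$, and so presupposes $\log L_n\lesssim\log n$. In that case, and more generally if $(\log L_n)^{3p+1}\lesssim(\log n)^{4p+6}$, our bound implies theirs. Example \ref{ex2} shows that theirs fails for unrestricted $L_n$. We do not need their three side conditions linking $\alpha_n$ to $L_n$, $\beta_n$ and the tails of $X$.
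\end{remark}

\begin{remark}
For kernels violating \eqref{eq:K} we do not claim the $L_1$ bounds of Theorems \ref{t2} and \ref{t3}. The bounds on $\EXP|\hat m_n(X)-Y|^2$ and inequality \eqref{eq:t1a} still apply.
\end{remark}

\section{Two counterexamples}\label{se:ex}

The constants in the theorems of KK must be read as independent of $n$, since otherwise the theorems follow from $\|\hat g-g\|_1\le2$.

\begin{example}[A rough kernel]\label{ex1}
Let $K(u)=1+\sum_{j\ge1}2^{-j}\cos(2\pi4^ju)$ for $|u|\le1/2$, and $K(u)=0$ otherwise. This is a symmetric bounded density. Let $X=Y$ have density $(1-|y|)_+$. Take $\hat f_n=f$, $S_n=[-1,1]$, $h=4^{-n}$, $N=64^n$, and let $\hat m_n$ round to a nearest multiple of $16^{-n}$. The right side of \eqref{eq:t1b} is $O(4^{-n})$ for any constants $c_1,c_2,c_3$. However, $\cos(2\pi16^ny)$ has integral $2^{-n-1}$ against $\hat g$ and integral $0$ against $g$. Hence $\|\hat g-g\|_1\ge2^{-n-1}$.
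\end{example}

\begin{example}[Very many simulations]\label{ex2}
Let $d=d^*=r=1$, $l=0$, $p=2$, $\alpha_n=\beta_n=1$, and $m_{sim,n}=\hat m_{L_n}=0$. Put $m^*(x)=1/\log\log(e^e+x^2)$. Let $Y$ have density $6y(1-y)$ on $[0,1]$, and let $X\ge0$ solve $m^*(X)=Y$. Then $f$ is bounded, $f(x)\lesssim1/(nx)$ for $x>e^n$, and $\PROB\{X>e^n\}\gtrsim(\log n)^{-2}$. Take $\hat f_n=f$, $S_n=[0,1]$, $N=n$, $h=n^{-1/4}$, and the uniform kernel on $[-1/2,1/2]$. If $L_n$ grows fast enough, the hypotheses of Theorem 3 in KK hold and its bound is $O(n^{-1/10})$.

Fix the data and a large constant $c$. The network $\tilde m_n^\epsilon$ has $4M_n\lesssim n^{1/5}$ inner neurons $\sigma(\theta x+\theta_0)$. For $x>0$, a neuron with $\theta\ne0$ is within $n^{-c}$ of a constant on each side of the interval $[n^{-c}/|\theta|,n^c/|\theta|]$. The part of this interval beyond $e^n$ has probability $O(n^{-1}\log n)$. Removing all these intervals from $(e^n,\infty)$ leaves $O(M_n)$ intervals of total probability $\gtrsim(\log n)^{-2}$. On each of them $\hat m_n$ varies by $O(M_n\gamma_n^2n^{-c})$, which is less than $h$. So $\hat g$ puts expected mass $\gtrsim(\log n)^{-2}$ on a set of Lebesgue measure $O(M_nh)=O(n^{-1/20})$. Since $g$ is bounded, $\EXP\|\hat g-g\|_1\gtrsim(\log n)^{-2}$.
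\end{example}

\section{Proofs}\label{se:proofs}

\subsection{Proof of Theorem \ref{t1}}

By conditioning on $\cD_n$, it suffices to prove \eqref{eq:t1a} for deterministic $\hat f_n$ and $\hat m_n$. Given $(X,Y)$, set $\bar X=X$ with probability $\min\{1,\hat f_n(X)/f(X)\}$. Otherwise draw $\bar X$ from the density proportional to $(\hat f_n-f)_+$. The second case has probability $\int(f-\hat f_n)_+=\int(\hat f_n-f)_+=\|\hat f_n-f\|_1/2$. Thus $\bar X$ has density $\min\{f,\hat f_n\}+(\hat f_n-f)_+=\hat f_n$.

We may therefore compute $\hat g$ from independent copies $(\bar X_i,Y_i')$ of $(\bar X,Y)$. Let $\tilde g$ be the ordinary kernel estimate, that is, \eqref{eq:est} with $Y_i'$ in place of $\hat m_n(\bar X_i)$. Comparing the two sums term by term, and using $\omega\le2$ on $\{\bar X\ne X\}$, we get
\[
\EXP\|\hat g-\tilde g\|_1\le\EXP\,\omega\left(\frac{\hat m_n(\bar X)-Y}{h}\right)
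\le\|\hat f_n-f\|_1+\EXP\,\omega\left(\frac{\hat m_n(X)-Y}{h}\right).
\]

What remains is the classical bound for $\tilde g$. Its bias and variance satisfy
\[
|\EXP\tilde g(y)-g(y)|\le\int K(u)\,|g(y-hu)-g(y)|\,du\le\frac{c_2h^r}{2},
\qquad\int\VAR\tilde g(y)\,dy\le\frac{c_1^2}{Nh}.
\]
Both $g$ and $\tilde g$ are densities, and $2\,\EXP Z_+=\EXP|Z|\le\sqrt{\VAR Z}$ for centered $Z$. Hence
\[
\EXP\|\tilde g-g\|_1=2\int\EXP(g-\tilde g)_+
\le2\int_{S_n^c}g+c_2\,\lambda(S_n)\,h^r+\int_{S_n}\sqrt{\VAR\tilde g}.
\]
By the Cauchy--Schwarz inequality, the last integral is at most $c_1\sqrt{\lambda(S_n)/(Nh)}$. Adding the two bounds gives \eqref{eq:t1a}. Under \eqref{eq:K}, the Cauchy--Schwarz inequality turns \eqref{eq:t1a} into \eqref{eq:t1b}.\hfill$\Box$

\subsection{Two auxiliary results}

\begin{lemma}\label{l1}
Let $\varphi$ be admissible, $a\ge1$, $M\ge2$, and $\gamma\ge c_9M^{1+(p+4)/d^*}$ with a sufficiently large constant $c_9$. Then some $\psi\in\cH^{(l)}_{M,\gamma}$ satisfies
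\[
\sup_{x\in[-a,a]^d}|\psi(x)-\varphi(x)|\lesssim\eta:=\big(a\sqrt{\log M}\,M^{-1/d^*}\big)^p .
\]
\end{lemma}

\begin{proof}
Write $D=d^*$. In Steps 1 and 2, let $\varphi$ be a bounded $(p,C)$-smooth function on $\R^D$. Put
\[
\tau=5a\left(\frac{q+1}{M}\right)^{1/D},\qquad t=\tau\sqrt{1+p\log M},
\]
so that $M^{-p/D}\le t^p\lesssim\eta$. We construct a network in $\cF_{M,D,D,\gamma}$ with error $O(t^p)$ on $[-a,a]^D$. If $t>1$ the zero network will do, so assume $t\le1$.

\smallskip
\emph{Step 1: $\varphi$ is close to a sum of $M$ Gaussians.}
Let $G_s(x)=s^{-D}e^{-\pi\|x\|^2/s^2}$, which is a density. Differences of order $q+1$ annihilate polynomials of degree at most $q$, so Taylor's theorem gives
\[
\sum_{j=0}^{q+1}(-1)^j\binom{q+1}{j}\varphi(x-jw)=O(\|w\|^p).
\]
Integrate against $G_{\sqrt2t}(w)\,dw$. It follows that $\varphi$ is within $O(t^p)$ of a fixed linear combination of the convolutions $\varphi*G_{\sqrt2s}$ with $s\in\{t,2t,\dots,(q+1)t\}$.

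For $\varsigma\ge t/\sqrt2$ we have $\pi\varsigma^2/\tau^2\ge1+p\log M$. Poisson summation therefore yields, uniformly in $w\in\R^D$,
\begin{equation}\label{eq:poisson}
\tau^D\sum_{z\in\tau\Z^D}G_\varsigma(z-w)
=\sum_{\xi\in\Z^D}e^{-\pi\varsigma^2\|\xi\|^2/\tau^2}e^{2\pi i\,\xi^Tw/\tau}
=1+O(M^{-p}).
\end{equation}
Multiply the identity $G_s(x-z)\,G_s(z-y)=G_{\sqrt2s}(x-y)\,G_{s/\sqrt2}\big(z-\frac{x+y}{2}\big)$ by $\tau^D\varphi(y)$, sum over $z$, and integrate over $y$. By \eqref{eq:poisson},
\[
\sum_{z\in\tau\Z^D}\tau^D\,(\varphi*G_s)(z)\,G_s(x-z)=(\varphi*G_{\sqrt2s})(x)+O(t^p).
\]
If $x\in[-a,a]^D$ and $z\notin[-2a,2a]^D$, then $\|x-z\|\ge1$, and so
\[
G_s(x-z)\lesssim e^{-\pi/(2s^2)}\,G_{\sqrt2s}(x-z)\lesssim t^p\,G_{\sqrt2s}(x-z).
\]
By \eqref{eq:poisson} again, dropping these $z$ costs $O(t^p)$. For each of the $q+1$ values of $s$, at most $(5a/\tau)^D=M/(q+1)$ points $z$ remain. Thus, on $[-a,a]^D$, the function $\varphi$ is within $O(t^p)$ of a sum of at most $M$ terms
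\[
b\,e^{-\pi\|u\|^2},\qquad u=\frac{x-z}{s},\qquad|b|\lesssim1,\qquad|u^{(j)}|\le\frac{3a}{\tau}\le M^{1/D}.
\]

\emph{Step 2: one outer neuron computes one Gaussian.}
Let $R=M^{1+(p+4)/D}$. Since $\sigma''(1)\ne0$ and the fourth derivative of $\sigma$ is bounded,
\[
v:=-\frac{\pi R}{\sigma''(1)}\sum_{j=1}^D\left(\sigma\Big(1+\frac{u^{(j)}}{\sqrt R}\Big)+\sigma\Big(1-\frac{u^{(j)}}{\sqrt R}\Big)-2\sigma(1)\right)
=-\pi\|u\|^2+O\Big(\frac{M^{4/D}}{R}\Big).
\]
In particular $v$ is bounded above by a constant, and hence
\[
R\,\sigma(v-\log R)=\frac{e^v}{1+e^v/R}=e^{-\pi\|u\|^2}+O(M^{-1-p/D}).
\]
As a function of $x$, the left side is one outer neuron fed by $2D$ inner neurons, with weights of size $O(R)$. Substituting it for each of the Gaussians costs $O(M^{-p/D})=O(t^p)$ in total.

\smallskip
\emph{Step 3: composition.}
Now let $\varphi$ be admissible. As $\varphi$ is bounded, we may assume $\eta\le1$. At level $0$, approximate $\varphi_0$ on a cube of side $O(a)$ containing $A[-a,a]^d$, and absorb $A$ into the weights of the first layer. At level $l\ge1$, induction gives networks $\psi_{i,j}$ within $O(\eta)$ of the $\varphi_{i,j}$ on $[-a,a]^d$. They are bounded there by a constant $c\ge1$. Steps 1 and 2 give networks $\psi_i$ within $O(\eta)$ of the $\varphi_i$ on $[-c,c]^D$. Since the $\varphi_i$ are Lipschitz continuous, $\sum_i\psi_i(\psi_{i,1},\dots,\psi_{i,D})$ is within $O(\eta)$ of $\varphi$ on $[-a,a]^d$.
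\end{proof}

\begin{lemma}\label{l2}
Let $k\le L_n$ be sufficiently large. Let $Z,Z_1,\dots,Z_k$ be independent and identically distributed in $\R^d$, and let $W_1,\dots,W_k$ be arbitrary real random variables. Suppose that $0<\alpha\le\min\{1,b\}$, that $\varphi/\alpha$ is admissible, and that $|\varphi|\le b$ on $B_n$. If $\tilde\psi$ minimizes $\sum_i|\psi(Z_i)-W_i|^2$ over $\cH_k$, then
\[
\EXP\int_{B_n}|T_b\tilde\psi-\varphi|^2\,d\PROB_Z
\lesssim b^2\rho_k+\frac{b}{L_n}+(M_k\gamma_k)^2\,\PROB\{Z\notin B_n\}+\frac1k\sum_{i=1}^k\EXP|W_i-\varphi(Z_i)|^2 .
\]
\end{lemma}

\begin{proof}
For a fixed function $u$ with values in $[0,1]$, put $\delta(u)=\int u\,d\PROB_Z-\frac2k\sum_iu(Z_i)$. From $\EXP e^{-u(Z)}\le1-\EXP u(Z)/2\le e^{-\EXP u(Z)/2}$ and independence we get $\EXP e^{k\delta(u)/2}\le1$. For any $J$ such functions, Jensen's inequality gives
\begin{equation}\label{eq:max}
\EXP\max_{j\le J}\delta(u_j)\le\frac2k\log\sum_{j\le J}\EXP e^{k\delta(u_j)/2}\le\frac{2\log J}{k}.
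\end{equation}

A network in $\cH_k$ has bounded depth and $O(M_k)$ weights, each at most $L_n^\kappa$ in absolute value. By the chain rule and $|\sigma|,|\sigma'|\le1$, its partial derivatives with respect to the weights are bounded on $B_n$ by a fixed power of $L_n$. Round the weights toward zero to multiples of $L_n^{-c}$, with $c$ a large constant. This changes the network by at most $1/L_n$ on $B_n$, and the number $J$ of rounded networks satisfies $\log J\lesssim M_k\log L_n\lesssim k\rho_k$.

The function $u_\psi=\mathbf 1_{B_n}|T_b\psi-\varphi|^2/(4b^2)$ has values in $[0,1]$, and rounding $\psi$ changes it by at most $1/(bL_n)$. So \eqref{eq:max} gives $\EXP\delta(u_{\tilde\psi})\lesssim\rho_k+1/(bL_n)$. Write $\|\cdot\|_k$ for the empirical $L_2$ norm on the sample. Since $|T_b\tilde\psi-\varphi|\le|\tilde\psi-\varphi|$ on $B_n$, we obtain
\[
\EXP\int_{B_n}|T_b\tilde\psi-\varphi|^2\,d\PROB_Z\lesssim b^2\rho_k+\frac{b}{L_n}+\EXP\|\tilde\psi-\varphi\|_k^2 .
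\]

Let $\psi^*$ be $\alpha$ times the network which Lemma \ref{l1} provides for $\varphi/\alpha$, with $a=c_5\log L_n$ and $M=M_k$. It lies in $\cH_k$ by the choice of $\kappa$ and because $\alpha\le1$. As $\tilde\psi$ is a minimizer,
\[
\|\tilde\psi-\varphi\|_k\le\|\psi^*-W\|_k+\|W-\varphi\|_k\le\|\psi^*-\varphi\|_k+2\|W-\varphi\|_k .
\]
Finally, $|\psi^*-\varphi|^2\lesssim\alpha^2\rho_k\le b^2\rho_k$ on $B_n$, and $|\psi^*-\varphi|\lesssim M_k\gamma_k$ everywhere. Squaring and taking expectations completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Apply Lemma \ref{l2} with $k=L_n$, $Z_i=U_i$, $W_i=m(U_i)$, $\varphi=m$, $\alpha=1$ and $b=\beta_n$. The last two terms vanish, and so
\[
\EXP\int_{B_n}|\hat m_{L_n}(x)-m(x)|^2\,dx\lesssim\beta_n^2\,\lambda(B_n)\,\rho_{L_n}.
\]
The density $f$ is bounded, and outside $B_n$ we use $|\hat m_{L_n}-m|^2\le2\beta_n^2+2m^2$. Hence
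\begin{equation}\label{eq:first}
\EXP|\hat m_{L_n}(X)-m(X)|^2\lesssim\Delta_n(m).
\end{equation}
Since $Y=m(X)$, this is the first assertion. The second follows from \eqref{eq:t1b}.\hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

Write $m=m_{sim,n}$ and $\varphi=m^*-m$. Inequality \eqref{eq:first} still holds, because its proof did not involve $Y$. Apply Lemma \ref{l2} with $k=n$, $Z_i=X_i$, $W_i=\epsilon_i$, $\alpha=\alpha_n$ and $b=c_7\alpha_n$. Here $W_i-\varphi(X_i)=(m-\hat m_{L_n})(X_i)$, and $X_i$ is independent of $\hat m_{L_n}$. By \eqref{eq:first}, the last term in the lemma is $O(\Delta_n(m))$. Moreover $b/L_n\lesssim\Delta_n(m)$, and outside $B_n$ we have $|T_b\tilde m_n^\epsilon-\varphi|\le2c_7$. Therefore
\[
\EXP|T_b\tilde m_n^\epsilon(X)-\varphi(X)|^2\lesssim\Delta_n^* .
\]
Now $\hat m_n(X)-Y=(\hat m_{L_n}-m)(X)+(T_b\tilde m_n^\epsilon-\varphi)(X)$. Together with \eqref{eq:first} this gives the first assertion, and \eqref{eq:t1b} gives the second.\hfill$\Box$

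\begin{thebibliography}{99}

\bibitem{Ba} Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning} 14, 115--133.

\bibitem{BK} Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Annals of Statistics} 47, 2261--2285.

\bibitem{BFK} Bott, A.-K., Felber, T. and Kohler, M. (2015). Estimation of a density in a simulation model. \emph{Journal of Nonparametric Statistics} 27, 271--285.

\bibitem{DLM} De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. \emph{Neural Networks} 143, 732--750. arXiv:2104.08938.

\bibitem{DG} Devroye, L. and Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.

\bibitem{ES} Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. \emph{Electronic Journal of Statistics} 7, 1--42.

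\bibitem{GKK} G\"otz, B., Kersting, S. and Kohler, M. (2021). Estimation of an improved surrogate model in uncertainty quantification by neural networks. \emph{Annals of the Institute of Statistical Mathematics} 73, 249--281.

\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{HR} Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. \emph{Journal of Functional Analysis} 259, 203--219. arXiv:0911.2803.

\bibitem{KK} Kersting, S. and Kohler, M. (2020). On the density estimation problem for uncertainty propagation with unknown input distributions. arXiv:2012.10113.

\bibitem{KKa} Kohler, M. and Krzy\.zak, A. (2017a). Nonparametric regression based on hierarchical interaction models. \emph{IEEE Transactions on Information Theory} 63, 1620--1630.

\bibitem{KKb} Kohler, M. and Krzy\.zak, A. (2017b). Improving a surrogate model in uncertainty quantification by real data. Preprint, TU Darmstadt.

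\bibitem{La} Langer, S. (2021). Approximating smooth functions by deep neural networks with sigmoid activation function. \emph{Journal of Multivariate Analysis} 182, 104696. arXiv:2010.04596.

\bibitem{Li} Lindvall, T. (1992). \emph{Lectures on the Coupling Method}. Wiley.

\bibitem{MS} Maz'ya, V. and Schmidt, G. (1996). On approximate approximations using Gaussian kernels. \emph{IMA Journal of Numerical Analysis} 16, 13--29.

\bibitem{Pi} Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 143--195.

\bibitem{SH} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} 48, 1875--1897.

\end{thebibliography}

\end{document}
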